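# Sharp Sample Complexity for Minimax Q-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, the sample complexity of synchronous minimax Q-learning in discounted zero-sum Markov games. With $S$ states, $A$ and $B$ actions, and effective horizon $H$, the algorithm reaches accuracy $\varepsilon$ with probability $1-\delta$ after order $(H^4\log(AB)+H^3\log(S/\delta))/\varepsilon^2$ iterations, and no deterministic stepsize schedule does better. This removes a factor $H$ from the known bound for games, and all surplus logarithms from the known bounds for ordinary Q-learning. The upper bound extends to a single Markovian trajectory, with no mixing time in the leading term, and to the computation of approximate equilibria.

## 1 Introduction

Zero-sum Markov games (Shapley, 1953) are the basic model for competitive reinforcement learning. Their classical model-free algorithm is minimax Q-learning (Littman, 1994). It replaces the maximum in Q-learning (Watkins and Dayan, 1992) by the value of a matrix game. Its almost sure convergence has long been known (Szepesvári and Littman, 1999). We ask how many samples it needs.

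Minimax Q-learning is a stochastic approximation scheme for a monotone sup-norm contraction. General results on such schemes (Wainwright, 2019; Chen et al., 2020; Qu and Wierman, 2020) give a sample size proportional to $H^5/\varepsilon^2$ up to logarithms, where $H=1/(1-\gamma)$. A direct analysis through switching systems (Lee, 2023) does not lower this exponent, and we know of no better bound for the algorithm. Model-based and variance-reduced methods attain the exponent 3 (Sidford et al., 2020; Zhang et al., 2020), which is optimal among all estimators (Azar et al., 2013).

More is known with one player. Li et al. (2024), the closest earlier work, proved that Q-learning needs $\tilde\Theta(H^4/\varepsilon^2)$ iterations and that TD learning needs $\tilde\Theta(H^3/\varepsilon^2)$; see also the account in Chen et al. (2026). Their upper and lower bounds differ by several logarithmic factors. Their lower bound for Q-learning concerns the mean-square error, two actions, and constant or rescaled linear stepsizes. Peng (2026) obtains near-optimal rates for asynchronous TD learning. The extra factor $H$ for Q-learning comes from maximization bias (Thrun and Schwartz, 1993), whose asymptotics are studied by Zhang et al. (2024) and Wang (2026).

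These results leave the exponent for games between 4 and 5. Even with one player, they do not say whether the extra factor $H$ multiplies $\log S$ and $\log(1/\delta)$, or whether an irregular schedule can remove it. We answer these questions. The exponent is 4, the extra factor multiplies only $\log(AB)$, and the classical stepsize $1/(1+(1-\gamma)k)$ is optimal up to an absolute constant among all deterministic schedules.

## 2 Preliminaries

A discounted zero-sum Markov game is a tuple $\langle\mathcal S,\mathcal A,\mathcal B,P,r,\gamma\rangle$ with finite sets of sizes $S,A,B$ and $\gamma\in[0,1)$. In state $s$ the maximizer chooses $a\in\mathcal A$ and the minimizer chooses $b\in\mathcal B$. For the triple $i=(s,a,b)$, the reward is $r(i)\in[0,1]$ and the next state has law $P(\cdot\mid i)$. We write
$$H=\frac1{1-\gamma},\qquad N=SAB,\qquad \ell=\ell(\delta)=H\log(AB)+\log\frac{2N}{\delta}.$$

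The value of a matrix $M$ is $\operatorname{val}M=\max_\pi\min_\psi\pi^\top M\psi$, where $\pi$ and $\psi$ range over mixed actions. The equilibrium Q-function is the unique solution of
$$Q^*(i)=r(i)+\gamma\sum_{s'}P(s'\mid i)V^*(s'),\qquad V^*(s)=\operatorname{val}Q^*(s,\cdot,\cdot).$$

Minimax Q-learning starts from a deterministic $Q_0\in[0,H]^N$. Given a sampled successor $s'$ of $i$ and a stepsize $\alpha_k\in[0,1]$, it sets
$$Q_{k+1}(i)=(1-\alpha_k)Q_k(i)+\alpha_k\big(r(i)+\gamma V_k(s')\big),\qquad V_k(s)=\operatorname{val}Q_k(s,\cdot,\cdot).\tag{1}$$
The iterates stay in $[0,H]^N$. The case $B=1$ is Q-learning, and $A=B=1$ is TD learning. We consider two sampling models.

**Assumption 1 (synchronous).** At every iteration, (1) is applied to every triple, each with a fresh independent successor.

**Assumption 2 (asynchronous).** The triples $Y_k=(s_k,a_k,b_k)$ are generated by a stationary behavior policy and form an irreducible aperiodic Markov chain on $\mathcal S\times\mathcal A\times\mathcal B$. At step $k$, (1) is applied only to $i=Y_k$, with $s'=s_{k+1}$.

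Under Assumption 2, let $\tilde P$ be the kernel of the chain, $\mu$ its stationary law, and $\mu_{\min}=\min_i\mu(i)$. Let $t_{\rm mix}$ be the least $t\ge1$ with $\max_y\|\tilde P^t(y,\cdot)-\mu\|_{\rm TV}\le1/4$.

Exchanging the players and replacing $r$ by $1-r$ maps $Q_k$ to $H-Q_k$ and $Q^*$ to $H-Q^*$. We call this *reflection*. It turns bounds on overestimation into bounds on underestimation.

## 3 Main Results

We begin with matching upper and lower bounds in the synchronous model. We then extend the upper bound to asynchronous updates and to equilibrium policies. All unspecified constants are absolute.

### 3.1 Matching Upper and Lower Bounds

**Theorem 3.** Let $\alpha_k=H/(k+H)$. Under Assumption 1, for every $K\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
$$\max_i\,(Q_K-Q^*)(i)\le2\sqrt{\frac{H^4\log A+H^3\log(2N/\delta)}{K}}+\frac{H^2}K,$$
$$\max_i\,(Q^*-Q_K)(i)\le2\sqrt{\frac{H^4\log B+H^3\log(2N/\delta)}{K}}+\frac{H^2}K.$$

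The stepsize is the rescaled linear one of Wainwright (2019), and it depends only on $\gamma$. Each player contributes an $H^4$ term in one direction only. In particular, the underestimation error of Q-learning has the optimal $H^3$ scaling.

The next result shows that neither term under the square root can be avoided. The stepsizes need not be monotone, and they may be tuned to $S,A,B,\gamma,\varepsilon,\delta$ and $K$.

**Theorem 4.** There is a constant $c>0$ with the following property. Let $S\ge3$, $A,B\ge1$, $H\ge64$, $0<\varepsilon\le cH$, $0<\delta\le c$ and $1\le K\le cH^3\ell/\varepsilon^2$. For any deterministic $\alpha_0,\dots,\alpha_{K-1}\in[0,1]$, there is a game with these parameters on which, under Assumption 1 and with $Q_0=0$,
$$\mathbb P\big(\|Q_K-Q^*\|_\infty>\varepsilon\big)>\delta.$$

For $\varepsilon\le H$, Theorem 3 gives error at most $\varepsilon$ once $K\ge16H^3\ell/\varepsilon^2$. Since $\ell$ is of order $H\log(AB)+\log(S/\delta)$, we obtain the following.

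**Corollary 5.** For $S,A,B,H,\varepsilon,\delta$ as in Theorem 4, the worst-case number of iterations that synchronous minimax Q-learning needs from $Q_0=0$, under the best deterministic schedule, is
$$\Theta\!\left(\frac{H^4\log(AB)+H^3\log(S/\delta)}{\varepsilon^2}\right).$$

Each iteration uses $N$ samples. Our proof of the second term of the lower bound applies to every estimator built from synchronous data. Minimax Q-learning is therefore optimal among these estimators, up to a constant, whenever $H\log(AB)=O(\log(S/\delta))$.

### 3.2 Proof Sketch of Theorems 3 and 4

**Step 1: Fixing One Player.** The value of a matrix is at most the best response to the minimizer's equilibrium strategy. This bounds the update above by a convex one, and reflection bounds it below by a concave one. Comparisons of this type appear in Wainwright (2019), Lee and He (2020), Lee (2023) and Liu (2025).

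**Step 2: Tracking Exponential Moments.** For each entry we follow $\lambda^{-1}\log\mathbb E e^{\lambda Q_k(i)}$. Hölder's inequality closes a deterministic recursion for these numbers, whatever the dependence between entries. It is a risk-sensitive Bellman recursion in the sense of Howard and Matheson (1972), with risk parameter $\theta=\lambda\alpha_k$ and an added reward $\lambda^{-1}\log A$.

**Step 3: Constructing a Barrier.** Without the added reward, this recursion has an explicit supersolution: the certainty equivalent of a lottery on $\{0,H\}$ with mean $Q^*(i)$. It exceeds $Q^*$ by at most $\theta H^2/8$.

**Step 4: Taking One Union Bound.** The added reward accumulates over $H$ steps. The union bound over entries is paid only once, at the end. This explains the form of $\ell$.

**Step 5: Exploiting Tied Actions.** For the lower bound we use $A$ identical noisy actions. The iterate dominates the linear recursion driven by any action sequence, even one selected after seeing the data. We cut time into blocks and select the luckiest action in each block. The gain can be bounded below regardless of how the stepsizes are distributed within blocks. The Khintchine–Kahane inequality then turns a bound in mean into a bound in probability.

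### 3.3 Asynchronous Updates

Along a trajectory we use a halving schedule. Let
$$J=\big\lceil\log_2(36H^2\ell/\varepsilon^2)\big\rceil,\qquad \tau=C_0\,t_{\rm mix}\log(64NHJ/\delta),$$
where $C_0$ is the constant of Lemma 12. Stage $j=0,\dots,J$ uses stepsize $2^{-j}$ for $\lceil3H\rceil m_j$ steps, where $m_j=\lceil(2^{j+1}+\tau)/\mu_{\min}\rceil$.

**Theorem 6.** Let $\varepsilon\in(0,1]$ and $\delta\in(0,1)$. Under Assumption 2, from any initial triple, the final iterate of this schedule satisfies $\|Q_K-Q^*\|_\infty\le\varepsilon$ with probability at least $1-\delta$. The number of steps is
$$K=O\!\left(\frac{H^4\log(AB)+H^3\log(2S/\delta)}{\mu_{\min}\,\varepsilon^2}+\frac{HJ\tau}{\mu_{\min}}\right).$$

The second term is $\tilde O(Ht_{\rm mix}/\mu_{\min})$. The first is the synchronous sample size with $N$ replaced by $1/\mu_{\min}$. For $B=1$, this removes the surplus logarithms from the leading term of the asynchronous bound of Li et al. (2024).

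Markovian noise is commonly handled with an additive Poisson correction, as in Liu (2025). Exponential moments call for a multiplicative correction, in the spirit of Kontoyiannis and Meyn (2003). Ours is the stationary law of a chain that differs from $\tilde P$ in a single row, and its size can be bounded without the mixing time.

### 3.4 Approximate Equilibria

Let $\pi_k(s)$ and $\psi_k(s)$ be equilibrium strategies of the matrix $Q_k(s,\cdot,\cdot)$. Mark each $k<K$ independently with probability $\alpha_k$. The policy $\hat\pi$ plays $\pi_K$ in the first round. It then plays the marked $\pi_k$ in decreasing order of $k$, one per round, and acts arbitrarily afterwards. Define $\hat\psi$ in the same way, with its own marks.

This is a version of the certified policy of Bai et al. (2020); see also Scherrer and Lesner (2012). The marks can be drawn before learning starts. Each player then stores at most $H\log(eK)$ past strategies in expectation.

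**Theorem 7.** In the setting of Theorem 3, with probability at least $1-\delta$, every state $s$ satisfies
$$\sup_\pi V^{\pi,\hat\psi}(s)-\inf_\psi V^{\hat\pi,\psi}(s)\le4\sqrt{\frac{H^3\ell}K}+\frac{6H^3\log(eK)}K .$$
Here $V^{\pi,\psi}$ is the expected discounted return, averaged also over the marks, and deviations may depend on the history of play.

If $AB\ge2$ and $K\ge H^4$, the second term is at most a constant times the first. For $\varepsilon\le1$, an $\varepsilon$-equilibrium therefore takes $O(H^3\ell/\varepsilon^2)$ iterations, as does estimating $Q^*$.

## 4 Conclusion

Synchronous minimax Q-learning needs $\Theta\big((H^4\log(AB)+H^3\log(S/\delta))/\varepsilon^2\big)$ iterations, and the rescaled linear stepsize attains this order. The same exponential-moment argument covers Markovian data and yields approximate equilibria. Our lower bound is for synchronous sampling with deterministic stepsizes shared by all entries. Lower bounds for data-dependent stepsizes and for single trajectories remain to be proved, as does a version of Theorem 7 with stationary policies.

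## Appendix A. Proof of Theorem 3

For a bounded random variable $X$ and $\lambda>0$, write $\rho_\lambda(X)=\lambda^{-1}\log\mathbb Ee^{\lambda X}$. This quantity is nondecreasing in $\lambda$.

### A.1 The Barrier

For $x\in[0,H]$ and $\theta>0$, define
$$\varphi_\theta(x)=\frac1\theta\log\Big(1+(e^{\theta H}-1)\frac xH\Big),\qquad\varphi_0(x)=x.$$

**Lemma 8.** The map $\varphi_\theta:[0,H]\to[0,H]$ is increasing and concave. Moreover:

1. $0\le\varphi_\theta-\varphi_{\theta'}\le(\theta-\theta')H^2/8$ for $0\le\theta'\le\theta$.
2. $r+\gamma\varphi_\theta(v)\le\varphi_\theta(r+\gamma v)$ for $r\in[0,1]$ and $v\in[0,H]$.
3. If $Z\in[0,H]$ is random and $0<\theta'\le\theta$, then $\rho_{\theta'}(\varphi_\theta(Z))\le\varphi_\theta(\mathbb EZ)$, with equality for $\theta'=\theta$.

*Proof.* Monotonicity and concavity follow from the formula.

For (1), write $\varphi_\theta(x)=\Lambda(\theta)/\theta$, where $\Lambda$ is the cumulant generating function of a $\{0,H\}$-valued variable with mean $x$. Since $\Lambda''$ is the variance of a variable in $[0,H]$,
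$$\partial_\theta\varphi_\theta(x)=\theta^{-2}\int_0^\theta u\Lambda''(u)\,du\in[0,H^2/8].$$

For (2), write $r+\gamma v=(1-\gamma)Hr+\gamma v$. Then use concavity and $\varphi_\theta(Hr)\ge Hr$.

For (3), equality at $\theta'=\theta$ holds because $e^{\theta\varphi_\theta}$ is affine. Monotonicity of $\rho_{\theta'}$ in $\theta'$ gives the rest. ∎

**Lemma 9.** Fix $s$, $\lambda>0$, an event $E$, and $\varphi=\varphi_\theta$. Suppose that $\mathbb E[e^{\lambda Q_k(s,a,b)};E]\le Ce^{\lambda\varphi(Q^*(s,a,b))}$ for all $a,b$. Then
$$\mathbb E[e^{\lambda V_k(s)};E]\le AC\,e^{\lambda\varphi(V^*(s))}.$$

*Proof.* Let $\psi$ be an optimal strategy of the minimizer in $Q^*(s,\cdot,\cdot)$. Then $V_k(s)\le\max_a\sum_b\psi(b)Q_k(s,a,b)$. Bounding the maximum of exponentials by their sum and applying Hölder's inequality gives
$$\mathbb E[e^{\lambda V_k(s)};E]\le\sum_a\prod_b\mathbb E[e^{\lambda Q_k(s,a,b)};E]^{\psi(b)}\le C\sum_ae^{\lambda\sum_b\psi(b)\varphi(Q^*(s,a,b))}.$$
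For every $a$ we have $\sum_b\psi(b)Q^*(s,a,b)\le V^*(s)$. Concavity and monotonicity of $\varphi$ finish the proof. ∎

### A.2 Proof of Theorem 3

Let $t_k=k+H$, so that $\alpha_k=H/t_k$ and $1-\alpha_k/H=t_{k-1}/t_k$. For a parameter $\omega>0$, put
$$\lambda_k=\omega\sqrt{t_k},\qquad\theta_k=\sqrt2\,\omega H/\sqrt{t_k},\qquad\varphi^{k}=\varphi_{\theta_k}.$$
For $t\ge1$ we have $t+1\le2t$ and $(t+1)(t-1)^2\le t^3$. Hence
$$\lambda_{k+1}\alpha_k\le\theta_k,\qquad\lambda_{k+1}(1-\alpha_k/H)\le\lambda_k.\tag{2}$$
Define $c_0=H$ and
$$c_{k+1}=\Big(1-\frac{\alpha_k}H\Big)c_k+\frac{\alpha_k\log A}{\lambda_k}+\frac{(\theta_k-\theta_{k+1})H^2}8.\tag{3}$$

**The induction.** We claim that
$$\rho_{\lambda_k}(Q_k(i))\le\varphi^k(Q^*(i))+c_k\quad\text{for all }i.\tag{4}$$
This holds at $k=0$. Assume it at $k$. Lemma 9 gives
$$\rho_{\lambda_k}(V_k(s))\le\varphi^k(V^*(s))+c_k+\lambda_k^{-1}\log A.$$
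Set
$$p_1=\lambda_{k+1}(1-\alpha_k)/\lambda_k,\qquad p_2=\lambda_{k+1}\alpha_k\gamma/\lambda_k.$$
By (2), $p_1+p_2\le1$. For each fixed $s'$, Hölder's inequality therefore yields
$$\mathbb Ee^{\lambda_{k+1}[(1-\alpha_k)Q_k(i)+\alpha_k\gamma V_k(s')]}\le\big(\mathbb Ee^{\lambda_kQ_k(i)}\big)^{p_1}\big(\mathbb Ee^{\lambda_kV_k(s')}\big)^{p_2}.$$
The sampled successor is independent of $Q_k$. Averaging over $s'\sim P(\cdot\mid i)$ gives
$$\rho_{\lambda_{k+1}}(Q_{k+1}(i))\le(1-\alpha_k)\varphi^k(Q^*(i))+\alpha_k\,\rho_{\lambda_{k+1}\alpha_k}\big(r(i)+\gamma\varphi^k(V^*(s'))\big)+\Big(1-\frac{\alpha_k}H\Big)c_k+\frac{\alpha_k\log A}{\lambda_k}.$$
By Lemma 8(2)–(3), inequality (2), and the equation defining $Q^*$, the second term is at most $\alpha_k\varphi^k(Q^*(i))$. Lemma 8(1) lets us replace $\varphi^k$ by $\varphi^{k+1}$ at the cost of the last term of (3). This proves (4) at $k+1$.

**Solving the recursion.** We have $\theta_k-\theta_{k+1}\le\omega H/(\sqrt2\,t_k^{3/2})$. Multiplying (3) by $t_k$ gives
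$$t_kc_{k+1}\le t_{k-1}c_k+\frac1{\sqrt{t_k}}\Big(\frac{H\log A}\omega+\frac{\sqrt2\,\omega H^3}{16}\Big).$$
Sum over $k<K$, using $\sum_{k<K}t_k^{-1/2}\le2\sqrt K$ and $t_{K-1}\ge K$. The result is
$$c_K\le\frac{H^2}K+\frac1{\sqrt K}\Big(\frac{2H\log A}\omega+\frac{\sqrt2\,\omega H^3}8\Big).$$

**The tail bound.** Let $\ell_A=H\log A+\log(2N/\delta)$. By (4), Markov's inequality and a union bound, with probability at least $1-\delta/2$ every $i$ satisfies
$$Q_K(i)-Q^*(i)\le\frac{\theta_KH^2}8+c_K+\frac{\log(2N/\delta)}{\lambda_K}\le\frac{H^2}K+\frac1{\sqrt K}\Big(\frac{\omega H^3}2+\frac{2\ell_A}\omega\Big).\tag{5}$$
Choosing $\omega=2\sqrt{\ell_A/H^3}$ proves the first inequality. Reflection proves the second. ∎

## Appendix B. Proof of Theorem 4

We have $\ell\le4H\log\max(A,B)+\log(2S/\delta)$. Hence at least one of the following holds:
$$\text{(I)}\quad K\le\frac{8cH^4\log\max(A,B)}{\varepsilon^2},\qquad\qquad\text{(II)}\quad K\le\frac{2cH^3\log(2S/\delta)}{\varepsilon^2}.$$
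We take $c\le1/40$ throughout.

### B.1 Case (I)

Here $\max(A,B)\ge2$. Suppose first that $A\ge B$.

**The game.** There are absorbing states $\top$ and $\bot$ with rewards $1$ and $0$, and a middle state $o$. Any further states are copies of $\bot$. At $o$:

- Each pair $(a,1)$ has reward $1/2$. It stays at $o$ with probability $\gamma$, and exits to each of $\top,\bot$ with probability $1/(2H)$.
- Each pair $(a,b)$ with $b>1$ has reward $1$ and leads to $\top$.

Then $Q^*(o,a,1)=H/2$. The entries of $Q_k$ at $\bot$ are zero. Those at $\top$, and those at $(o,a,b)$ with $b>1$, equal
$$h_k=H\Big(1-\prod_{j<k}(1-\alpha_j/H)\Big).$$
By induction no entry exceeds $h_k$. Hence $V_k(o)=\max_aQ_k(o,a,1)$. If $H-h_K>\varepsilon$, the error exceeds $\varepsilon$ surely. We therefore assume $H-h_K\le\varepsilon\le H/4$.

Let $\xi_k(a)$ be the indicator that the sample for $(o,a,1)$ at iteration $k$ stays at $o$. Let $\zeta_k(a)$ equal $0$, $\gamma h_k/2$ or $-\gamma h_k/2$ according as that sample is $o$, $\top$ or $\bot$. The vector $z_k(a)=Q_k(o,a,1)-h_k/2$ satisfies $z_0=0$ and
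$$z_{k+1}=(1-\alpha_k)z_k+\alpha_k\gamma\,\xi_k\max_az_k(a)+\alpha_k\zeta_k .$$

**Linear comparison.** For an action sequence $(a_k)$, define the nonnegative matrices and row vectors
$$G_k=(1-\alpha_k)I+\alpha_k\gamma\,\xi_ke_{a_k}^\top,\qquad\Phi_K=e_1^\top,\qquad\Phi_k=\Phi_{k+1}G_k.$$
Each $\Phi_k$ has total mass at most one. We have $z_{k+1}\ge G_kz_k+\alpha_k\zeta_k$, with equality when $a_k$ is greedy. Therefore
$$X:=z_K(1)=\max_{(a_k)}\sum_{k<K}\alpha_k\Phi_{k+1}\zeta_k.\tag{6}$$
Given $\xi=(\xi_k)_k$, this is a maximum of linear forms in the independent signs of the exits. Lemma 13 gives
$$\mathbb P\big(X\ge\tfrac12\mathbb E[X\mid\xi]\ \big|\ \xi\big)\ge1/16.\tag{7}$$

**Blocks.** Since $\prod_{j<K}(1-\alpha_j/H)\le1/4$, we have $\sum_j\alpha_j\ge3H/4$. Working backward from $K$, cut off $M=\lfloor H/32\rfloor\ge H/64$ consecutive blocks, each with stepsize sum in $[3,4]$. Number them $1,\dots,M$ in time order. The earlier steps form block $0$.

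Blocks $1,\dots,M$ have total stepsize at most $H/8$. On these blocks, $\prod_{j<k}(1-\alpha_j/H)\le(1/4)/(7/8)$, so $h_k\ge H/2$.

Call a block $m\ge1$ *short* if it has at most $n=2K/M$ steps. At least $M/2$ blocks are short. Let $\mathcal K$ consist of the steps in short blocks that are followed, within their block, by stepsizes summing to at least $1$. In a short block, the steps outside $\mathcal K$ have stepsize sum less than $2$. Hence
$$H/128\le\sum_{k\in\mathcal K}\alpha_k\le H/8.\tag{8}$$

**Selecting lucky actions.** We generate the exit signs as follows. For each block $m$ and action $a$, draw independent uniform signs $\sigma_{m,a,1},\sigma_{m,a,2},\dots$, independently of $\xi$. The $j$-th exit of action $a$ in block $m$ uses $\sigma_{m,a,j}$. Put
$$L=\lceil\log_{11}A\rceil,\qquad g=\lceil2n/(HL)\rceil,\qquad\nu=Lg.$$
Let $\hat a_m$ maximize $\sum_{j\le\nu}\sigma_{m,a,j}$ over $a$, with ties broken uniformly and independently. The sequence $\hat a=(\hat a_m)$ is independent of $\xi$.

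Given $(\xi,\hat a)$, the sign $\sigma_{m,\hat a_m,j}$ has mean zero if $j>\nu$. If $j\le\nu$, then by symmetry its mean $\beta$ is the expected maximal sum divided by $\nu$. Lemma 14 gives
$$\beta\ge\frac1{24\sqrt g}.\tag{9}$$

Use $a_k=\hat a_m$ throughout block $m$ in (6). Let $K_m$ be the first index after block $m$. For $k$ in this block, the form of $G_k$ gives
$$\Phi_{k+1}=w_k\Phi_{K_m}+f_k\,e_{\hat a_m}^\top,\qquad w_k=\prod_{k<j<K_m}(1-\alpha_j).$$
Here $f_k\in[0,1]$ depends only on $\hat a$ and $(\xi_j)_{j>k}$.

Given $\xi$, the vector $\Phi_{K_m}$ depends only on selections in later blocks. It is thus independent of the signs in block $m$, and $\mathbb E[\Phi_{K_m}\zeta_k\mid\xi]=0$.

Let $I_k$ indicate that step $k$ is one of the first $\nu$ exits of $\hat a_m$ in block $m$. Then
$$\mathbb E[f_k\zeta_k(\hat a_m)\mid\xi,\hat a]=\tfrac12\gamma h_k\beta f_kI_k\ge0.$$
Dropping the nonnegative terms with $k\notin\mathcal K$, we obtain
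$$\mathbb E[X\mid\xi]\ge\frac{\gamma H\beta}4\,\mathbb E[W\mid\xi],\qquad W=\sum_{k\in\mathcal K}\alpha_kf_kI_k.\tag{10}$$

**Moments of $W$.** Condition on $\hat a$. The matrices $G_j$ are then independent, and $\mathbb E[G_j]\mathbf 1=(1-\alpha_j(1-\gamma^2))\mathbf 1$. For $k\in\mathcal K$ it follows that
$$\mathbb E[\Phi_{k+1}\mathbf 1]\ge1-\frac2H\cdot\frac H8=\frac34.$$
Also $w_k\le1/e$. Thus $\mathbb Ef_k\ge3/4-1/e\ge1/3$.

The indicator $I_k$ depends only on $(\xi_j)_{j\le k}$, so it is independent of $f_k$. The expected number of earlier exits of $\hat a_m$ in the block is at most $n/H\le\nu/2$. Markov's inequality therefore gives $\mathbb EI_k\ge1/(2H)$. With (8), we get $\mathbb EW\ge1/768$.

On the other hand, $W\le\sum_{k\in\mathcal K}\alpha_k(1-\xi_k(a_k))$. This sum has mean and variance at most $1/8$, so $\mathbb EW^2\le1$. The Paley–Zygmund inequality, applied to $\mathbb E[W\mid\xi]$, yields
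$$\mathbb P\big(\mathbb E[W\mid\xi]\ge1/1536\big)\ge1536^{-2}.\tag{11}$$

**Combining the bounds.** We have $g\le1+256K/(H^2L)$. By (7) and (9)–(11), there are absolute constants $c',p>0$, independent of $c$, such that
$$\mathbb P\Big(X\ge c'\min\big\{H,\ H^2\sqrt{(\log A)/K}\big\}\Big)\ge p.$$
For small enough $c$, condition (I) and $\varepsilon\le cH$ make this threshold at least $2\varepsilon$. We may also take $c<p$, so that $\delta<p$. On this event,
$$Q_K(o,1,1)-Q^*(o,1,1)=X-(H-h_K)/2>\varepsilon.$$

If $B>A$, give the noisy transitions and reward $1/2$ to the pairs $(1,b)$. Let every pair with $a>1$ have reward $0$ and lead to $\bot$. Then $V_k(o)=\min_bQ_k(o,1,b)$. The vector $z_k(b)=h_k/2-Q_k(o,1,b)$ satisfies the same recursion with the signs reversed. Since $Q^*(o,1,1)-Q_K(o,1,1)\ge z_K(1)$, the argument applies with $B$ in place of $A$.

### B.2 Case (II)

We use a variant of the instance of Azar et al. (2013). State $0$ is absorbing with reward $0$. At each state $j\in\{1,\dots,S-1\}$:

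- The pair $(1,1)$ has reward $1$. It stays with probability $q_j$ and otherwise moves to $0$.
- Pairs $(1,b)$ with $b>1$ have reward $1$ and stay surely.
- Pairs with $a>1$ have reward $0$ and move to $0$.

Then $Q^*(j,1,1)=1/(1-\gamma q_j)$.

In game $0$, all $q_j$ equal $\gamma$. In game $j\ge1$, only $q_j$ is changed, to $\gamma+\kappa$, where $\kappa=20\varepsilon/H^2\le1/(2H)$. For $q\ge\gamma$, the derivative of $1/(1-\gamma q)$ is at least $H^2/8$. Hence the Q-functions of these $S$ games are more than $2\varepsilon$ apart. The events $E_j$ that $Q_K$ is $\varepsilon$-accurate for game $j$ are therefore disjoint.

Let $\mathbb P_j$ be the law of the data in game $j$, and suppose that $\mathbb P_j(E_j)\ge1-\delta$ for every $j$. Then some $j\ge1$ has $\mathbb P_0(E_j)\le\delta/(S-1)$. The data processing inequality gives
$$\frac14\log\frac{2S}\delta\le(1-\delta)\log\frac{S-1}\delta-\log2\le\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\le\frac{K\kappa^2}{\gamma(1-\gamma)}\le\frac{800K\varepsilon^2}{H^3}.$$
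This contradicts (II) when $c<1/6400$. ∎

## Appendix C. Proof of Theorem 6

We first bound the fluctuations of a run that starts at the solution.

### C.1 Fluctuations under Markovian Sampling

**Lemma 10.** Under Assumption 2, let $Y_0\sim\mu$, $Q_0=Q^*$, and $\alpha_k\equiv\alpha\in(0,1]$. For each $k$, with probability at least $1-\delta$,
$$\|Q_k-Q^*\|_\infty\le H\sqrt{\alpha\ell(\delta)/2}+2\alpha H^2.$$

*Proof.* Fix $\lambda>0$, and put $\theta=\lambda\alpha$ and $\varphi=\varphi_\theta$. For each triple $i$, let $\tilde P_i$ agree with $\tilde P$ outside row $i$. In row $i$, set
$$\tilde P_i(i,y')=\tilde P(i,y')\,e^{\theta\varphi(r(i)+\gamma V^*(s'))-\theta\varphi(Q^*(i))},$$
where $s'$ is the state component of $y'$. By Lemma 8(3), $\tilde P_i$ is a stochastic matrix. Let $\mu_i$ be its stationary law. Lemma 11, with $u=e^{-\theta\varphi(Q^*(i))}$ and $R=e^{\theta H}$, gives
$$e^{-\theta H}\le\mu_i(y)/\mu(y)\le e^{\theta H}\quad\text{for all }y.\tag{12}$$

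Let $\Gamma=H(\log A+2\theta H)$. We show by induction on $k$ that
$$\mathbb E[e^{\lambda Q_k(i)};Y_k=y]\le e^{\lambda\varphi(Q^*(i))+\Gamma}\mu_i(y)\quad\text{for all }i,y.\tag{13}$$
At $k=0$ this follows from (12) and $\varphi(Q^*)\ge Q^*$.

Assume (13) at $k$. By (12), $\mu_j(i)\le e^{2\theta H}\mu_i(i)$ for every triple $j$. Lemma 9 and stationarity then give
$$\mathbb E[e^{\lambda V_k(s')};Y_k=i]\le Ae^{\lambda\varphi(V^*(s'))+\Gamma+2\theta H}\mu_i(i),\qquad\mathbb P(Y_k=i)\le e^{\theta H}\mu_i(i).$$
Apply Hölder's inequality on the event $\{Y_k=i\}$, with weights $1-\alpha$, $\alpha\gamma$ and $\alpha(1-\gamma)$. Since $(1-\alpha/H)\Gamma+\alpha(\log A+2\theta H)=\Gamma$, for each fixed $s'$ we get
$$\mathbb E[e^{\lambda(1-\alpha)Q_k(i)+\lambda\alpha\gamma V_k(s')};Y_k=i]\le e^{\lambda\varphi(Q^*(i))+\Gamma}\mu_i(i)\,e^{\theta\gamma\varphi(V^*(s'))-\theta\varphi(Q^*(i))}.$$
Multiply by $e^{\theta r(i)}\tilde P(i,y')$. The Markov property and Lemma 8(2) give
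$$\mathbb E[e^{\lambda Q_{k+1}(i)};Y_k=y,\ Y_{k+1}=y']\le e^{\lambda\varphi(Q^*(i))+\Gamma}\mu_i(y)\tilde P_i(y,y')$$
for $y=i$. For $y\ne i$, entry $i$ is not updated, and the same inequality follows directly from (13). Summing over $y$ and using $\mu_i\tilde P_i=\mu_i$ completes the induction.

Now sum (13) over $y$. By Markov's inequality and Lemma 8(1), with probability at least $1-\delta/2$ every $i$ satisfies
$$Q_k(i)-Q^*(i)\le\frac{\lambda\alpha H^2}8+\frac{\ell(\delta)}\lambda+2\alpha H^2.$$
Optimizing $\lambda$ and applying reflection proves the lemma. ∎

### C.2 Proof of Theorem 6

**Forgetting the initial condition.** Consider two runs with the same data and constant stepsize $\alpha$, and let $D_k$ be their difference. Since $\operatorname{val}$ is nonexpansive in the sup norm,
$$|D_{k+1}(Y_k)|\le(1-\alpha)|D_k(Y_k)|+\alpha\gamma\|D_k\|_\infty.$$
In particular, $\|D_k\|_\infty$ never increases. Suppose it equals $d$ at the start of an interval. After $n$ updates within that interval, an entry of the difference is at most $\gamma d+(1-\alpha)^n(1-\gamma)d$ in absolute value.

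An interval that visits every triple at least $1/\alpha$ times thus contracts the distance by a factor $1-1/(2H)$. Any $\lceil3H\rceil$ such intervals contract it by $e^{-3/2}\le1/4$.

**The good event.** For $j\ge1$, split stage $j$ into $\lceil3H\rceil$ intervals of length $m_j$. Let $F_j$ be the error at the end of stage $j$ of a run restarted from $Q^*$ at the beginning of that stage. Consider the event on which, for all $1\le j\le J$:

- each interval of stage $j$ visits every triple at least $2^j$ times;
- $F_j\le H\sqrt{2^{-j}(J-j+3)\ell/2}+2^{1-j}H^2$.

This event depends only on the chain from the start of stage $1$ onward. Suppose the chain is stationary at that time. Lemma 12 and a union bound over at most $4HJ$ intervals show that the first condition fails with probability at most $\delta/4$.

For the second condition, apply Lemma 10 with $\delta_j=2^{j-J}\delta/4$. Since $\ell(\delta_j)\le(J-j+3)\ell$, this condition fails with probability at most $\sum_j\delta_j\le\delta/2$.

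Stage $0$ lasts at least $t_{\rm mix}\lceil\log_2(4/\delta)\rceil$ steps. The actual law at the start of stage $1$ is therefore within $\delta/4$ of $\mu$ in total variation. The event has probability at least $1-\delta$.

**Combining the stages.** Let $e_j$ be the error of the actual run after stage $j$. Then $e_0\le H$, and on the good event $e_j\le e_{j-1}/4+F_j$. Consequently,
$$e_J\le4^{-J}H+\sum_{m\ge0}4^{-m}\Big(H\sqrt{2^{m-J}(m+3)\ell/2}+2^{1+m-J}H^2\Big)\le3H\sqrt{2^{-J}\ell}+5\cdot2^{-J}H^2.$$
By the choice of $J$, the right side is at most $\varepsilon/2+5\varepsilon^2/(36\ell)\le\varepsilon$. The stage lengths sum to $O(H(2^J+J\tau)/\mu_{\min})$, which is the stated bound. ∎

## Appendix D. Proof of Theorem 7

We keep the notation $t_k,\lambda_k,\theta_k,\varphi^k,p_1,p_2$ of Appendix A.2.

**A guaranteed return.** Define $R_0=0$ and
$$u_k(s)=\min_b\sum_a\pi_k(a\mid s)R_k(s,a,b),\qquad R_{k+1}=(1-\alpha_k)R_k+\alpha_k(r+\gamma Pu_k).$$
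These quantities lie in $[0,H]$. They involve the true kernel and are used only in the analysis. For $k\ge1$,
$$R_k=\sum_{j<k}\Big(\alpha_j\prod_{j<l<k}(1-\alpha_l)\Big)(r+\gamma Pu_j).$$
The coefficient in parentheses is the probability that $j$ is the largest marked index below $k$.

Fix the data, and reveal the marks one round at a time. We claim that from state $s$ with current index $k$, the maximizer earns at least $u_k(s)$ in expectation against any opponent. For $k=0$ this holds because rewards are nonnegative. For $k\ge1$, the induction hypothesis and the last display show that the return after the actions $(a,b)$ is at least $R_k(s,a,b)$. This proves the claim, and hence $\inf_\psi V^{\hat\pi,\psi}\ge u_K$.

**Comparison with the iterates.** Put $D_k=Q_k-\varphi^k(R_k)$ and $d_k=V_k-\varphi^k(u_k)$. Let $b$ attain the minimum defining $u_k(s)$. Since $\pi_k(s)$ is a maximin strategy, $V_k(s)\le\sum_a\pi_k(a\mid s)Q_k(s,a,b)$. Concavity of $\varphi^k$ then gives
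$$d_k(s)\le\max_{a,b}D_k(s,a,b).\tag{14}$$

Suppose that $\rho_{\lambda_k}(D_k(i))\le\bar c_k$ for all $i$. This holds at $k=0$ with $\bar c_0=H$. By (14), $\mathbb Ee^{\lambda_kd_k(s)}\le ABe^{\lambda_k\bar c_k}$.

Fix $i$, and write $Z(s')=r(i)+\gamma u_k(s')$ and $\bar Z=\sum_{s'}P(s'\mid i)Z(s')$. For the sampled successor $s'$, concavity and Lemma 8(2) give
$$Q_{k+1}(i)-\varphi^k(R_{k+1}(i))\le(1-\alpha_k)D_k(i)+\alpha_k\gamma\,d_k(s')+\alpha_k\big(\varphi^k(Z(s'))-\varphi^k(\bar Z)\big).$$
Define weights, measurable with respect to the past, by
$$q(s')=P(s'\mid i)\,e^{\lambda_{k+1}\alpha_k(\varphi^k(Z(s'))-\varphi^k(\bar Z))}.$$
By Lemma 8(3) and (2), they sum to at most one and satisfy $q\le e^{\theta_kH}P(\cdot\mid i)$. Average over $s'$, and then apply Jensen's and Hölder's inequalities:
$$\begin{aligned}
\mathbb Ee^{\lambda_{k+1}(Q_{k+1}(i)-\varphi^k(R_{k+1}(i)))}
&\le\mathbb E\Big[e^{p_1\lambda_kD_k(i)}\Big(\sum_{s'}q(s')e^{\lambda_kd_k(s')}\Big)^{p_2}\Big]\\
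&\le e^{p_1\lambda_k\bar c_k}\big(ABe^{\theta_kH+\lambda_k\bar c_k}\big)^{p_2}.
\end{aligned}$$
By Lemma 8(1), we may thus let $\bar c_k$ follow recursion (3) with $\log A$ replaced by $\log(AB)+\theta_kH$.

**The tail bound.** The new term contributes $t_k\alpha_k\theta_kH/\lambda_k=\sqrt2H^3/t_k$ to $t_k\bar c_{k+1}$. Its total contribution to $\bar c_K$ is at most $\sqrt2H^3\log(eK)/K$.

By (14) and Lemma 8(1), $V_K-u_K\le\max_iD_K(i)+\theta_KH^2/8$. Repeat the calculation in (5) with $\omega=2\sqrt{\ell/H^3}$. With probability at least $1-\delta/2$,
$$V_K(s)-\inf_\psi V^{\hat\pi,\psi}(s)\le2\sqrt{\frac{H^3\ell}K}+\frac{3H^3\log(eK)}K\quad\text{for all }s.$$
Reflection gives the same bound for $\sup_\pi V^{\pi,\hat\psi}-V_K$. Adding the two bounds proves the theorem. ∎

## Appendix E. Supporting Lemmas

Lemmas 11 and 12 concern Markov chains and are used in Appendix C. Lemmas 13 and 14 concern random signs and are used in Appendix B. The first is a one-row case of entrywise perturbation theory (O'Cinneide, 1993).

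**Lemma 11.** Let $\tilde P$ be a finite irreducible stochastic matrix with stationary law $\mu$. Suppose a stochastic matrix $\tilde P'$ is obtained by multiplying the entries of one row by factors in $[u,uR]$, where $0<u\le1\le uR$. Then its stationary law satisfies $R^{-1}\le\mu'(y)/\mu(y)\le R$ for all $y$.

*Proof.* By the Markov chain tree theorem (Anantharam and Tsoucas, 1989), $\mu(y)$ is proportional to the total weight of the spanning trees directed toward $y$. The weight of a tree is the product of the transition probabilities on its edges.

A tree uses at most one entry of the modified row, so its weight changes by a factor in $[u,uR]$. The same is then true of each total weight and of the normalizing constant. Taking ratios proves the claim. ∎

**Lemma 12 (Li et al., 2022).** There is an absolute constant $C_0\ge3$ such that the following holds under Assumption 2, from any initial triple. If $n\ge C_0t_{\rm mix}\log(4N/\delta)/\mu_{\min}$, then with probability at least $1-\delta$ every triple $i$ is visited at least $n\mu(i)/2$ times in $n$ steps.

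**Lemma 13.** If $X(\sigma)$ is a maximum of finitely many linear forms in independent uniform signs, then $\mathbb P(X\ge\mathbb EX/2)\ge1/16$.

*Proof.* The variable $U=\max\{X(\sigma),X(-\sigma)\}$ is the sup norm of a vector-valued Rademacher sum. The Khintchine–Kahane inequality states that $\mathbb EU^2\le2(\mathbb EU)^2$ for any norm of such a sum (Latała and Oleszkiewicz, 1994). The Paley–Zygmund inequality then gives $\mathbb P(U\ge\mathbb EU/2)\ge1/8$. Finally, $\mathbb EU\ge\mathbb EX$, and by symmetry $\mathbb P(U\ge t)\le2\,\mathbb P(X\ge t)$. ∎

**Lemma 14.** Let $A\ge2$, $L=\lceil\log_{11}A\rceil$, and let $g\ge1$ be an integer. If $T_1,\dots,T_A$ are independent sums of $Lg$ independent uniform signs, then $\mathbb E\max_aT_a\ge L\sqrt g/24$.

*Proof.* A sum of $g$ signs has second moment $g$ and fourth moment at most $3g^2$. By the Paley–Zygmund inequality and symmetry, it is at least $\sqrt g/2$ with probability at least $3/32\ge1/11$. Splitting $T_a$ into $L$ groups gives $\mathbb P(T_a\ge L\sqrt g/2)\ge11^{-L}$.

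Since $A-1\ge11^{L-1}$, some $a\ge2$ reaches this level with probability at least $1-e^{-1/11}\ge1/12$. Jensen's inequality in $T_1$ now gives
$$\mathbb E\max_aT_a\ge\mathbb E\max\{0,T_2,\dots,T_A\}\ge\frac{L\sqrt g}{24}.\qquad∎$$
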